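# Faster than Momentum: The Optimal Rate for Maximum Likelihood Estimation of a Bounded Latent Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Momentum improves the $1/k$ rate of gradient methods to $1/k^2$, which is the best possible rate for smooth convex optimization. We show that maximum likelihood estimation (MLE) of the prior of a latent variable can be done faster. Over priors of bounded density, a randomized algorithm reaches a log-likelihood error of $\tilde O(1/k^3)$ after $k$ products with the likelihood matrix. It needs no assumption on likelihood ratios or conditioning, and the dimension enters only through logarithms. If the density is also bounded below, ordinary E-steps suffice. We prove a matching lower bound, and we show that no deterministic algorithm improves on $1/k^2$. The main tool is a recovery theorem: any entrywise nonnegative matrix can be learned to relative spectral error $\eta$ from $\tilde O(\eta^{-2})$ matrix–vector products. Our bounds count queries, not arithmetic operations.

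## 1 Introduction

We consider latent variable models $p_\theta(y,x)=p(y\mid x)\theta(x)$ in which the prior $\theta$ is unknown. The latent variable ranges over $m$ atoms, which may be mixture components, pixels, or particles placed in a continuous space. Thus $\theta$ lies in the simplex $\Delta_m$. Given observations $y_1,\dots,y_n$ with frequencies $\nu_i>0$ summing to one, set $A_{ij}:=p(y_i\mid j)$. The log marginal likelihood is
$$\ell(\theta):=\sum_{i=1}^n\nu_i\log(A\theta)_i .$$
Maximizing it is the computational problem behind nonparametric empirical Bayes, emission tomography and Richardson–Lucy deconvolution.

As for any latent variable model, $-\ell(\theta)$ is the minimum over distributions $q_i\in\Delta_m$ of a free energy,
$$\mathcal E(\theta,q):=\sum_{i,j}\nu_i\,q_{ij}\log\frac{q_{ij}}{A_{ij}\theta_j}.$$
The Expectation Maximization (EM) algorithm is coordinate descent on $\mathcal E$ (Neal and Hinton, 1998). From the uniform prior, its error after $k$ steps is at most $(\log m)/(k+1)$ (see Zhao, 2022).

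Kuntz et al. (2023) minimize free energies by gradient descent instead. Lim et al. (2024) add momentum, motivated by its optimality in convex optimization (Nesterov, 1983; Nemirovski and Yudin, 1983). They prove that their flow converges and observe acceleration in experiments. For displacement-convex free energies in continuous time, the square-root speed-up has since been established (Lu, 2026; Monmarché, 2026).

This leaves a basic question: how far can MLE in a latent variable model be accelerated, and is momentum the best one can do? We answer it, up to logarithms, for priors of bounded density, where momentum turns out to be suboptimal. Specifically: (1) we show that nonnegative matrices can be learned in spectral norm from a nearly dimension-free number of products (Theorems 4.1 and 4.2); (2) we give an algorithm that finds an $\varepsilon$-maximizer of $\ell$ among priors of density at most $R$ using $\tilde O((R/\varepsilon)^{1/3})$ products (Theorem 5.1); (3) we obtain the same power of $\varepsilon$ from E-steps alone when the density is also bounded below (Theorem 5.2); (4) we prove that the exponent $1/3$ is optimal (Theorem 6.1); and (5) we prove that the optimal exponent for deterministic algorithms is $1/2$, so randomization is essential (Theorem 6.2).

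Section 2 fixes the query model and recalls what momentum achieves in it. Section 3 describes a momentum-enriched flow and a discretization that exploits an approximation of the matrix. Section 4 shows how to learn that approximation, and Section 5 assembles the algorithms. Section 6 gives the lower bounds, and Section 7 discusses limitations. Related work and full proofs are in the appendices.

## 2 Background

Division of vectors and inequalities between vectors are entrywise. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\|x\|_D^2:=x^\top Dx$, and $\preceq$ for the semidefinite order. The notation $\tilde O$ hides a fixed power of the logarithm of the dimensions, of $R$, and of the reciprocals of the accuracy and the failure probability.

### 2.1 Parameter Sets and Queries

The matrix $A\ge0$ has no zero row and is otherwise arbitrary, and $m\ge2$. We maximize $\ell$ over a known compact convex set $\Theta\subseteq\Delta_m$ containing a reference prior $\theta_0>0$. Let $\theta^*$ be a maximizer. The *error* of $\theta\in\Theta$ is $\ell(\theta^*)-\ell(\theta)$.

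**Assumption 1** (Bounded density). Every $\theta\in\Theta$ satisfies $\theta\le R\theta_0$.

**Assumption 2** (Two-sided bound). Every $\theta\in\Theta$ satisfies $\theta_0/R\le\theta\le R\theta_0$.

For example, take $\Theta=\{\theta\in\Delta_m:\theta\le R\theta_0\}$. An estimate with error $\varepsilon$ then fits the data as well as every prior of density at most $R$, up to $\varepsilon$. Further convex shape constraints can be added freely.

Algorithms know $(\nu,\Theta,\theta_0,R)$, use exact real arithmetic, and access $A$ through one of two kinds of query.

- A **product** returns $Av$ or $A^\top w$ for a chosen vector.
- An **E-step** returns $\nabla\ell(\theta)=A^\top(\nu/A\theta)$ for a chosen $\theta>0$.

An E-step carries the same information as the EM update $\theta_j\mapsto\theta_j\partial_j\ell(\theta)$. It can be computed, together with $\ell(\theta)$, from two products.

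### 2.2 Gradient Methods on $\Theta$ and their Acceleration

Let $F$ be convex with $L$-Lipschitz gradient on a closed convex set, in any Euclidean norm. There is a version of Nesterov's accelerated gradient method (NAG) that queries only feasible points and satisfies
$$F(z_k)-F(z^*)\le 2L\|z_0-z^*\|^2/k^2 \tag{1}$$
(Auslender and Teboulle, 2006; Tseng, 2008). If $F$ is also $\sigma$-strongly convex, then $\lceil\sqrt{8L/\sigma}\rceil$ steps halve the gap, and restarting gives linear convergence.

For $\theta>0$, put $a=A\theta$ and
$$H(\theta):=A^\top\operatorname{diag}(\nu/a^2)A,\qquad D(\theta):=\operatorname{diag}\!\Big(\frac{H(\theta)\theta_0+\mathbf 1}{\theta_0}\Big),\qquad M(\theta):=\operatorname{diag}(\sqrt\nu/a)\,A\,D(\theta)^{-1/2}. \tag{2}$$
Here $H=-\nabla^2\ell$. By Cauchy–Schwarz, $(Ax)_i^2\le(A\theta_0)_i\sum_jA_{ij}x_j^2/\theta_{0j}$. Multiplying by $\nu_i/a_i^2$ and summing gives $H\preceq D$. Therefore
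$$M(\theta)\ge0,\qquad\|M(\theta)\|\le1 .$$

Under Assumption 2, every $\theta\in\Theta$ satisfies
$$R^{-2}H(\theta_0)\preceq H(\theta)\preceq R^2H(\theta_0),\qquad\|\theta\|^2_{D(\theta_0)}\le2R^2. \tag{3}$$
Hence NAG in the norm $\|\cdot\|_{D(\theta_0)}$ has error $O(R^4/k^2)$ after $k$ E-steps. This is the rate that we improve.

## 3 Momentum-Enriched Flow for MLE

In Section 5 we reduce MLE to logarithmically many problems of the form
$$\min_{z\in Z}\ \Phi(z):=\varphi(Mz)+\frac\mu2\|z\|^2. \tag{4}$$
Here $Z$ is a known compact convex set, $\varphi$ is a known convex function with $1$-Lipschitz gradient, $0<\mu\le1$, and $\|M\|\le1$. Let $z^*$ be the minimizer.

We pair the position $u=\sqrt\mu\,z$ with a momentum $w\in\mathbb R^n$ and write $v=(u,w)$. Let $\varphi^*$ be the convex conjugate of $\varphi$, let $\iota$ denote a convex indicator function, and set
$$\mathcal H(v):=\tfrac12\|u\|^2+\iota_{\sqrt\mu Z}(u)+\varphi^*(w),\qquad J_Mv:=\mu^{-1/2}(M^\top w,\,-Mu).$$
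The flow
$$\dot v_t\in-\partial\mathcal H(v_t)-J_Mv_t$$
has the equilibrium $v^*=(\sqrt\mu z^*,\nabla\varphi(Mz^*))$. It contracts at rate one, because $\mathcal H$ is $1$-strongly convex and $J_M$ is skew-symmetric.

For $\varphi=\frac12\|\cdot\|^2$ and no constraint, the flow is the damped oscillator $\ddot u+2\dot u+(I+M^\top M/\mu)u=0$. Its frequencies are of order up to $\mu^{-1/2}$, so an explicit integrator needs about $\mu^{-1/2}$ steps per unit time. This is the usual accelerated complexity.

Suppose now that we know a matrix $B$ close to $M$. The oscillations due to $B$ can be integrated implicitly without any queries, and only $M-B$ limits the step size. Starting from $v_0=0$, we iterate
$$\bar v_j=\big(I+h(\partial\mathcal H+J_B)\big)^{-1}(v_j-hJ_{M-B}v_j),\qquad v_{j+1}=\bar v_j-hJ_{M-B}(\bar v_j-v_j). \tag{5}$$
Each step uses four products and solves one explicit convex–concave problem.

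**Proposition 3.1** (Convergence of the discretization). *If $\|M-B\|\le\eta$ and $h=1/(2+2\eta/\sqrt\mu)$, then $z_j:=\bar u_j/\sqrt\mu$ lies in $Z$ and*
$$\|z_j-z^*\|^2\le\frac{(1-h/2)^j}{2h\mu}\|v^*\|^2 .$$

*Proof.* This is the forward–backward–forward analysis of Tseng (2000); see Appendix B. ∎

## 4 Learning Nonnegative Matrices

For a general matrix, such as a random orthogonal one, finding a useful $B$ takes a number of products proportional to the dimension. Nonnegativity removes this obstruction.

**Theorem 4.1** (Spectral recovery). *Let $M\in\mathbb R^{n\times m}$ be entrywise nonnegative with $\|M\|\le1$, and let $\eta,\delta\in(0,1)$. A randomized algorithm makes $\tilde O(\eta^{-2})$ products with $M$ and $M^\top$ and, with probability at least $1-\delta$, returns $B$ with $\|M-B\|\le\eta$. Apart from linear algebra, it only solves semidefinite programs of polynomial size. If $M$ is symmetric, then so is $B$.*

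The matrix need not be sparse or close to low rank.

E-steps give access only to $M^\top M$, so we also need a version for such matrices. A matrix is *completely positive* if it is a finite sum $\sum aa^\top$ with vectors $a\ge0$.

**Theorem 4.2** (Recovery from the Gram matrix). *Let $K\in\mathbb R^{m\times m}$ be completely positive with $\|K\|\le1$, and let $\lambda,\delta\in(0,1)$. A randomized algorithm makes $\tilde O(1/\lambda)$ products with $K$ and, with probability at least $1-\delta$, returns $B$ with*
$$\tfrac12(K+\lambda I)\preceq B+\lambda I\preceq2(K+\lambda I). \tag{6}$$

Both theorems remain true if products are available only to an arbitrary prescribed accuracy.

*Proof.* We repeatedly probe the matrix with random vectors aligned with the accumulated error, choose any admissible matrix that agrees with the answers, and average the choices. Nonnegativity ensures that agreement on few probes controls the error along all the directions from which they were drawn. See Appendix C. ∎

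For nonnegative $M$, learning costs $\tilde O(\eta^{-2})$ products and iterating (5) costs $\tilde O(1+\eta/\sqrt\mu)$. The choice $\eta=\mu^{1/6}$ solves (4) with $\tilde O(\mu^{-1/3})$ products. This also covers ridge and regularized logistic regression with nonnegative features.

## 5 Learned Momentum Descent

The curvature of $\ell$ is unbounded near the boundary of the simplex. We control it by moving only halfway at each stage, so that no likelihood drops by more than a factor of two.

Let $T\ge1$ be the least integer with $(\log R+T)2^{-T}\le\varepsilon$, and set
$$\Gamma:=\log R+T,\qquad\mu:=\frac{2^{-T}}{11R\Gamma}.$$
*Learned Momentum Descent* (LMD) starts at $\theta_0$ and performs the following steps for $t=0,\dots,T-1$.

1. Form $D_t=D(\theta_t)$. Learn $M_t=M(\theta_t)$ to accuracy $\mu^{1/6}$ by Theorem 4.1, with failure probability $\delta/T$.
2. Use (5) to find $\vartheta_t\in\Theta$ within $D_t$-distance $4^{-T}/(24R)$ of the minimizer over $\Theta$ of
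$$\Phi_t(\vartheta):=-\ell(\theta_t+\vartheta)+\frac\mu2\|\vartheta\|_{D_t}^2. \tag{7}$$
3. Set $\theta_{t+1}=(\theta_t+\vartheta_t)/2$.

**Theorem 5.1** (Cubic rate from products). *Suppose that Assumption 1 holds, $0<\varepsilon\le1/R$ and $\delta\in(0,1)$. LMD makes*
$$\tilde O\big((R/\varepsilon)^{1/3}\big)$$
*products, and $\ell(\theta^*)-\ell(\theta_T)\le\varepsilon$ with probability at least $1-\delta$.*

*Proof.* Each stage halves the error, up to the bias $\mu\|\theta^*\|_{D_t}^2$. The main task is to bound this bias as $D_t$ changes; see Appendix D. ∎

When only E-steps are available, we learn the mass matrix of NAG instead.

**Theorem 5.2** (Cubic rate from E-steps). *Suppose that Assumption 2 holds and $\varepsilon,\delta\in(0,1)$. A randomized algorithm makes $\tilde O(R^2\varepsilon^{-1/3})$ E-steps and has error at most $\varepsilon$ with probability at least $1-\delta$. A variant whose learning phase uses semidefinite programs of polynomial size makes $\tilde O(R^2\varepsilon^{-2/5})$ E-steps. Neither bound depends on $n$.*

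*Proof.* We apply Theorem 4.2 or 4.1 to the scaled Hessian at $\theta_0$ and run NAG in the resulting norm; see Appendix E. ∎

## 6 Optimality

In this section, $\nu$ and $\theta_0$ are uniform and
$$\Theta=\{\theta\in\Delta_m:\theta_0/2\le\theta\le2\theta_0\},$$
so both assumptions hold with $R=2$. Algorithms may perform unlimited computation between queries. Lower bounds for products also apply to E-steps, up to a factor of two in the query count.

**Theorem 6.1** (Randomized lower bound). *There is an absolute constant $c>0$ with the following property. Let $k\ge2$ and $n=m=4(k+1)$. For every randomized algorithm making at most $k$ products, there is a likelihood matrix on which its error is at least $c/(k^3\log^2k)$ with probability at least $1/2$.*

**Theorem 6.2** (Deterministic lower bound). *Let $k\ge1$ and $n=m=4(k+1)(k+2)$. For every deterministic algorithm making at most $k$ products, there is a likelihood matrix on which its error is at least $2^{-14}(k+2)^{-2}$.*

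*Proof.* The first proof embeds a Gaussian linear system and adapts the conditioning argument of Braverman et al. (2020). The second builds a resisting oracle in the manner of Nemirovski and Yudin (1983) while keeping $A$ nonnegative. See Appendix F. ∎

Both families of instances have dimension polynomial in $k$, so the factors hidden in Section 5 are polylogarithmic in $k$ on them. In either query model, the optimal rate on this class is therefore $\Theta(k^{-2})$ for deterministic algorithms and $k^{-3}$, up to logarithms, for randomized ones.

## 7 Conclusion, Limitations, and Future Work

We determined the query complexity, up to logarithms, of estimating a latent prior of bounded density by maximum likelihood. Momentum is optimal among deterministic methods. Random probing gives a further polynomial improvement, because likelihoods are nonnegative.

The main limitation is computational. The semidefinite programs in LMD are far more expensive than a product with an explicitly stored matrix. Theorem 4.2 uses the completely positive cone, over which optimization is intractable in general. We therefore claim no improvement in running time, and we report no experiments.

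Our results concern the prior, in which $\ell$ is concave. They do not cover the general parametric models of Lim et al. (2024). On the whole simplex, $R=m$ and Theorem 5.1 is no longer dimension-free. Finding the optimal dependence on $R$, and an inexpensive implementation of Theorem 4.1, are natural next steps.

---

# Appendices

## A Related Work

**Accelerating EM.** Extrapolation schemes such as that of Varadhan and Roland (2008) use the EM map as a black box, which is our E-step model. Hanzely et al. (2021) study accelerated Bregman methods for Poisson likelihoods. Smoothness relative to entropy does not by itself permit acceleration (Aguirre and Ostrovskii, 2026). Nonnegativity does permit width-independent acceleration for packing and covering linear programs (Diakonikolas and Kornowski, 2026).

**Learning curvature.** Several methods beat classical first-order rates by building a model of the matrix. Jiang and Mokhtari (2023) obtain the rate $\tilde O(\sqrt m/k^{5/2})$ with a quasi-Newton method. Liu et al. (2023) obtain complexity $\tilde O(\mu^{-1/3})$ for regression with a Hessian of bounded trace. Karmarkar et al. (2025) use low-rank models for games with bounded entries. These gains rely on low dimension, spectral decay or bounded entries, none of which we assume. Our matrix $M(\theta)$ can have order $m$ singular values of constant size.

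**Recovering matrices.** The closest antecedent of Section 4 is Jambulapati et al. (2023). They recover preconditioners generated by a known finite dictionary of positive semidefinite matrices, using sketches and a decreasing sequence of shifts $\lambda$. We use the same kind of homotopy. Sketching the gradient of a spectral potential is due to Arora and Kale (2007). Our averaging argument follows constructive proofs of the approximate Carathéodory theorem (Mirrokni et al., 2017). To our knowledge, the recovery bounds for arbitrary nonnegative matrices and the resulting MLE rates are new.

## B Proof of Proposition 3.1

The operator $\partial\mathcal H+J_B$ is maximal monotone, so (5) is well defined and $\bar u_j\in\sqrt\mu Z$. By (5),
$$(v_j-v_{j+1})/h\in\partial\mathcal H(\bar v_j)+J_M\bar v_j .$$
Strong monotonicity gives $\langle v_j-v_{j+1},\bar v_j-v^*\rangle\ge h\|\bar v_j-v^*\|^2$. Twice the left side equals
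$$\|v_j-v^*\|^2-\|v_{j+1}-v^*\|^2+\|v_{j+1}-\bar v_j\|^2-\|v_j-\bar v_j\|^2 .$$
Since $h\|J_{M-B}\|\le\frac12$, we have $\|v_{j+1}-\bar v_j\|\le\frac12\|v_j-\bar v_j\|$. Therefore
$$\|v_{j+1}-v^*\|^2\le\|v_j-v^*\|^2-\tfrac34\|v_j-\bar v_j\|^2-2h\|\bar v_j-v^*\|^2 .$$
Because $h\le\frac12$, the subtracted terms total at least $\frac h2\|v_j-v^*\|^2$. Hence $\|v_j-v^*\|^2\le(1-h/2)^j\|v^*\|^2$. The same display gives $2h\|\bar v_j-v^*\|^2\le\|v_j-v^*\|^2$, and the claim follows. ∎

## C Proofs of Theorems 4.1 and 4.2

There are three steps.

- **Step 1** reduces the uncertainty about a matrix by a constant factor, under a sketching condition.
- **Step 2** verifies the condition for nonnegative matrices.
- **Step 3** verifies it for completely positive matrices.

Throughout, $\Omega\in\mathbb R^{N\times s}$ has independent $\mathcal N(0,1/s)$ entries and $Q:=I-\Omega\Omega^\top$. We use two known facts.

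*Gaussian embedding* (Vershynin, 2018, Theorem 4.6.1). Fix a subspace of dimension $\kappa$ and $\zeta,\delta'\in(0,1)$. If $s\ge C\zeta^{-2}(\kappa+\log(1/\delta'))$, then with probability at least $1-\delta'$,
$$|x^\top Qx'|\le\zeta\|x\|\|x'\|\quad\text{for all }x,x'\text{ in the subspace}. \tag{8}$$

*Smoothness of Schatten norms* (Ball et al., 1994). For symmetric matrices and an integer $r\ge1$, the norm $\|E\|_{2r}=(\operatorname{tr}E^{2r})^{1/(2r)}$ satisfies
$$\tfrac12\big(\|E+Y\|_{2r}^2+\|E-Y\|_{2r}^2\big)\le\|E\|_{2r}^2+(2r-1)\|Y\|_{2r}^2 .$$
Thus $\tau\mapsto\|E+\tau Y\|_{2r}^2-(2r-1)\tau^2\|Y\|_{2r}^2$ is concave. If $e:=\|E\|_{2r}>0$, its tangent at zero gives
$$\|E+Y\|_{2r}^2\le e^2+2e\operatorname{tr}\big[Y(E/e)^{2r-1}\big]+(2r-1)\|Y\|_{2r}^2. \tag{9}$$

### C.1 Step 1: Reducing the uncertainty

Let $\mathcal K$ be a set of symmetric $N\times N$ matrices. We say that *$s$ probes resolve $\mathcal K$ at level $(c,\delta')$* if, for each fixed $U\in\mathbb R^{N\times N}$, with probability at least $1-\delta'$,
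$$\big|\operatorname{tr}[(S-S')UQU^\top]\big|\le c\|U\|_F^2\quad\text{for all }S,S'\in\mathcal K. \tag{10}$$

**Lemma C.1.** *Let $N\ge2$. Let $\mathcal K$ be a known compact convex set of spectral diameter at most $1$, which $s$ probes resolve at level $(c,\delta')$. Put $r=\lceil\log_2N\rceil$ and $T=\lceil5r/c^2\rceil$. For any unknown $K\in\mathcal K$, $rsT$ products with $K$ yield $\bar S\in\mathcal K$ such that $\|K-\bar S\|\le3c$ with probability at least $1-2T\delta'$. Products of arbitrary prescribed accuracy suffice.*

*Proof.* Set $E_0=0$. In round $t$, draw a fresh $\Omega$, let $X=E_{t-1}^{\,r-1}\Omega$, and choose $S_t\in\mathcal K$ with
$$\|(K-S_t)X\|_F\le\tau:=\frac{c}{2\|\Omega\|}. \tag{11}$$
Then set $E_t=E_{t-1}+K-S_t$.

Since $E_{t-1}=(t-1)K-\sum_{l<t}S_l$, computing $X$ and $KX$ takes $rs$ products. Any $S_t\in\mathcal K$ with $S_tX=KX$ satisfies (11), and $K$ is one such matrix. With approximate products, compute $\tilde X$ and $\tilde P$ such that $\|\tilde X-X\|_F$ and $\|\tilde P-K\tilde X\|_F$ are at most $\tau/3$. Then choose $S_t\in\mathcal K$ with $\|S_t\tilde X-\tilde P\|_F\le\tau/3$. This is feasible, and it implies (11) because $\|K-S_t\|\le1$.

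Write $e_t=\|E_t\|_{2r}$ and $Y=K-S_t$. As $N^{1/r}\le2$, we have $\|Y\|_{2r}^2\le2$. We claim that, except with probability $2\delta'$,
$$e_t^2\le e_{t-1}^2+4c\,e_{t-1}+5r. \tag{12}$$

If $e_{t-1}<1$, this follows from the triangle inequality. Otherwise, put
$$U=(E_{t-1}/e_{t-1})^r,\qquad V=(E_{t-1}/e_{t-1})^{r-1}.$$
Then $\|U\|_F^2=1$, and Hölder's inequality gives $\|V\|_F^2\le N^{1/r}\le2$. We split
$$\operatorname{tr}[YUV^\top]=\operatorname{tr}[YUQV^\top]+\operatorname{tr}[(YV\Omega)^\top U\Omega].$$
The last term is at most $c/2$ in absolute value, by (11) and $e_{t-1}\ge1$.

The matrices $U\pm V$ are determined before $\Omega$ is drawn, so (10) holds for both, except with probability $2\delta'$. That bound is uniform over $\mathcal K$, so it applies to $Y$ even though $Y$ depends on $\Omega$. By polarization,
$$|\operatorname{tr}[YUQV^\top]|\le\frac c4\big(\|U+V\|_F^2+\|U-V\|_F^2\big)\le\frac{3c}2 .$$
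Thus $\operatorname{tr}[YUV^\top]\le2c$, and (9) gives (12).

By (12), $e_t^2\le(e_{t-1}+2c)^2+5r$. Induction gives $e_t\le2ct+\sqrt{5rt}$. The average $\bar S=T^{-1}\sum_tS_t$ therefore satisfies $\|K-\bar S\|\le e_T/T\le3c$. ∎

Below, we apply the lemma logarithmically many times and take $\delta'$ small enough for a union bound. If an earlier failure makes a later feasibility problem infeasible, the algorithm stops with an arbitrary output.

### C.2 Step 2: Proof of Theorem 4.1

If $M$ is symmetric, let $K=M$. Otherwise let
$$K=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}$$
and return the upper right block of the approximation of $K$. In both cases, $K\ge0$ and $\|K\|\le1$.

Suppose that we know a symmetric $B$ with $\|K-B\|\le\rho$. Initially, $B=0$ and $\rho=1$. The set
$$\mathcal K=\Big\{\frac S{2\rho}:S=S^\top,\ S\ge0\text{ entrywise},\ \|S\|\le1,\ \|S-B\|\le\rho\Big\}$$
contains $K/(2\rho)$, has diameter at most $1$, and is described by semidefinite constraints.

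Fix $U$ with rows $u_i$, and apply (8) with $\zeta=c\rho$ to the span of every pair of rows. This needs $s=O((c\rho)^{-2}\log(N/\delta'))$ probes. On the resulting event, every $S\ge0$ with $\|S\|\le1$ satisfies
$$|\operatorname{tr}[SUQU^\top]|=\Big|\sum_{i,j}S_{ij}\,u_i^\top Qu_j\Big|\le c\rho\sum_{i,j}S_{ij}\|u_i\|\|u_j\|\le c\rho\|U\|_F^2 .$$
This proves (10), and it is the only use of nonnegativity.

With $c=1/12$, Lemma C.1 gives a new approximation of $K$ with error at most $2\rho\cdot3c=\rho/2$, using $\tilde O(\rho^{-2})$ products. We repeat until $\rho\le\eta$. The costs sum to $\tilde O(\eta^{-2})$. ∎

### C.3 Step 3: Proof of Theorem 4.2

Relation (6) holds with $B=0$ at $\lambda=1$, and it is preserved when $\lambda$ increases. It therefore suffices to pass from $2\lambda$ to $\lambda$ with $\tilde O(1/\lambda)$ products.

Suppose that $B\succeq0$ satisfies (6) at $2\lambda$, and put $P=2(B+2\lambda I)$. Then
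$$K\preceq P\preceq8(K+\lambda I),\qquad P\succeq4\lambda I .$$
Define
$$\mathcal K=\{P^{-1/2}SP^{-1/2}:S\text{ completely positive},\ \|S\|\le1,\ S\preceq P\}.$$
This compact convex set contains $P^{-1/2}KP^{-1/2}$. Its members lie between $0$ and $I$, so its diameter is at most $1$.

Fix $U$, and let $u_j$ be the rows of $P^{-1/2}U$. Put $\kappa=1+\lceil1/\lambda\rceil$ and $\zeta=c/3$. With $s=O(\zeta^{-2}(\kappa\log m+\log(1/\delta')))$ probes, (8) holds simultaneously on the span of every set of at most $\kappa$ rows, with probability at least $1-\delta'$.

We extend this to all nonnegative combinations by Maurey's sampling argument, as in the transfer principle of Oliveira (2016). For $a\ge0$, let
$$x_a=\sum_ja_ju_j,\qquad b_a=\sum_ja_j\|u_j\|.$$
If $b_a>0$, let $\xi=b_au_j/\|u_j\|$ with probability $a_j\|u_j\|/b_a$, so that $\mathbb E\xi=x_a$. Let $\hat x$ be the average of $\kappa$ independent copies of $\xi$. For $G=\zeta I\pm Q$, the embedding gives $\hat x^\top G\hat x\ge0$ and $\xi^\top G\xi\le2\zeta b_a^2$. Hence
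$$0\le\mathbb E[\hat x^\top G\hat x]\le\Big(1-\frac1\kappa\Big)x_a^\top Gx_a+\frac{2\zeta b_a^2}\kappa .$$
It follows that
$$|x_a^\top Qx_a|\le\zeta\|x_a\|^2+2\zeta\lambda b_a^2,$$
which also holds trivially when $b_a=0$.

Now let $S=\sum aa^\top$ be as in the definition of $\mathcal K$. From $S\preceq P$ we get $\sum_a\|x_a\|^2\le\|U\|_F^2$. From $\|S\|\le1$ and $P\succeq4\lambda I$ we get
$$\sum_ab_a^2=\sum_{i,j}S_{ij}\|u_i\|\|u_j\|\le\sum_j\|u_j\|^2\le\frac{\|U\|_F^2}{4\lambda}.$$
Therefore
$$\big|\operatorname{tr}[P^{-1/2}SP^{-1/2}UQU^\top]\big|=\Big|\sum_ax_a^\top Qx_a\Big|\le\frac{3\zeta}2\|U\|_F^2=\frac c2\|U\|_F^2,$$
which proves (10).

With $c=1/48$, Lemma C.1 returns a completely positive $B'$ such that
$$\pm(K-B')\preceq P/16\preceq\tfrac12(K+\lambda I).$$
Thus $B'$ satisfies (6) at $\lambda$. ∎

## D Proof of Theorem 5.1

We first count the products in a stage, then derive an inequality for one stage, and finally close an induction. We work on the event that all $T$ calls to Theorem 4.1 succeed.

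Write $\langle f\rangle=\sum_i\nu_if_i$ and
$$a_t=A\theta_t,\qquad W_t=a_0/a_t,\qquad\rho_t=A\theta^*/a_t .$$
Since $\theta_t\ge2^{-t}\theta_0$, we have $W_t\le2^t$. By (2) and Assumption 1,
$$\|\theta_0\|_{D_t}^2=\langle W_t^2\rangle+1,\qquad\|\theta^*\|_{D_t}^2\le R\big(\langle\rho_tW_t\rangle+1\big). \tag{13}$$
For $t<T$, every $\theta\in\Theta$ satisfies $\|\theta\|_{D_t}\le R\|\theta_0\|_{D_t}\le L:=R2^T$.

### D.1 Step 1: Cost and accuracy of a stage

In the variable $z=D_t^{1/2}\vartheta$, problem (7) has the form (4), up to a constant. Take $M=M_t$ and $\varphi(s)=\sum_i\varphi_i(s_i)$, where
$$\varphi_i(s)=\begin{cases}-\nu_i\log(1+s/\sqrt{\nu_i}),&s\ge0,\\-\sqrt{\nu_i}\,s+s^2/2,&s<0.\end{cases}$$
We have $0\le\varphi_i''\le1$. At feasible points, $Mz\ge0$ and $\|\nabla\varphi(Mz)\|\le1$. Hence $\|v^*\|^2\le L^2+1$.

By Theorem 4.1 and Proposition 3.1, a stage takes $\tilde O(\mu^{-1/3})$ products. Minimality of $T$ gives $2^T\le2\Gamma/\varepsilon$, so the total is $\tilde O((R/\varepsilon)^{1/3})$.

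In the variable $z$, the gradient of the objective is $2$-Lipschitz and has norm at most $1+L$ on the feasible set, whose diameter is at most $2L$. The optimality condition at the exact minimizer therefore implies, for all $\theta\in\Theta$,
$$\nabla\Phi_t(\vartheta_t)^\top(\vartheta_t-\theta)\le6L\cdot\frac{4^{-T}}{24R}=\frac{2^{-T}}4. \tag{14}$$

### D.2 Step 2: Progress in a stage

We have $A\vartheta_t=2a_{t+1}-a_t$ and $\vartheta_t^\top D_t(\vartheta_t-\theta)\ge-\frac14\|\theta\|_{D_t}^2$. Substituting into (14) gives
$$\Big\langle\frac{A\theta+a_t}{a_{t+1}}\Big\rangle\le2+\frac\mu2\|\theta\|_{D_t}^2+\frac{2^{-T}}2. \tag{15}$$
Define the nonnegative quantities
$$g_t=\langle\log\rho_t\rangle=\ell(\theta^*)-\ell(\theta_t),\qquad I_t=\langle\rho_t-1-\log\rho_t\rangle .$$
Then $\langle\rho_{t+1}\rangle=1+g_{t+1}+I_{t+1}$. The inequality $x\ge1+\log x$ gives $\langle a_t/a_{t+1}\rangle\ge1+g_{t+1}-g_t$. Taking $\theta=\theta^*$ and then $\theta=\theta_0$ in (15), we obtain
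$$2g_{t+1}+I_{t+1}\le g_t+\frac\mu2\|\theta^*\|_{D_t}^2+\frac{2^{-T}}2,\qquad\langle W_{t+1}\rangle\le2+\frac\mu2\|\theta_0\|_{D_t}^2+\frac12. \tag{16}$$

### D.3 Step 3: Bounding the bias

We prove by induction that
$$2^tg_t\le\log R+t,\qquad\langle W_t\rangle\le3,\qquad\text{and, for }t\ge1,\quad2^{t-1}I_t\le\log R+t. \tag{17}$$
These hold at $t=0$ because $\rho_0\le R$ and $W_0=1$. Suppose that they hold at some $t<T$.

We first show that $\mu\|\theta^*\|_{D_t}^2\le2^{-t}$. At $t=0$, (13) gives $\|\theta^*\|_{D_0}^2\le2R^2$, and the bound follows from $2^{-T}\le\varepsilon\le1/R$. For $t\ge1$, we use the inequality $x\le2(x-1-\log x)+2$, valid for all $x>0$. Together with $W_t\le2^t$, it gives
$$\langle\rho_tW_t\rangle\le2^{t+1}I_t+2\langle W_t\rangle\le4\Gamma+6 .$$
Hence $\mu\|\theta^*\|_{D_t}^2\le11\mu R\Gamma=2^{-T}\le2^{-t}$.

Similarly, $\mu\|\theta_0\|_{D_t}^2\le\mu(3\cdot2^t+1)\le1$. Now (16) yields
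$$2^{t+1}g_{t+1}+2^tI_{t+1}\le2^tg_t+1,\qquad\langle W_{t+1}\rangle\le3 .$$
This proves (17) at $t+1$. Finally, $g_T\le\Gamma2^{-T}\le\varepsilon$. ∎

## E Proof of Theorem 5.2

Since $H(\theta_0)\theta_0=\nabla\ell(\theta_0)$, one E-step determines $D:=D(\theta_0)$. The matrix
$$K=D^{-1/2}H(\theta_0)D^{-1/2}=M(\theta_0)^\top M(\theta_0)$$
is completely positive and has norm at most one.

Suppose that $|hx|\le\tau\theta_0$ with $\tau\le\frac12$. The identity $(1+t)^{-1}-1+t=t^2/(1+t)$ gives the entrywise bound
$$\big|\nabla\ell(\theta_0+hx)-\nabla\ell(\theta_0)+hH(\theta_0)x\big|\le2\tau^2\nabla\ell(\theta_0).$$
By taking $h$ small, we obtain a product with $K$, to any prescribed accuracy, from one E-step.

Let $\lambda\in[\varepsilon,1)$. We can find $B$ satisfying (6) with $\tilde O(1/\lambda)$ E-steps by Theorem 4.2. Alternatively, Theorem 4.1 with $\eta=\lambda/2$ does so with $\tilde O(1/\lambda^2)$ E-steps and semidefinite programs.

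Set $\mu=\varepsilon/(2R^2)$ and $F(z)=-\ell(D^{-1/2}z)+\frac\mu2\|z\|^2$. By (3) and (6), on $D^{1/2}\Theta$,
$$\frac\mu{2\lambda}(B+\lambda I)\preceq R^{-2}K+\mu I\preceq\nabla^2F\preceq R^2K+\mu I\preceq2R^2(B+\lambda I).$$
In the norm $\|\cdot\|_{B+\lambda I}$, the condition number of $F$ is thus at most $8R^4\lambda/\varepsilon$. The gap at $D^{1/2}\theta_0$ is at most $\log R+1$.

By (1), restarted NAG minimizes $F$ to accuracy $\varepsilon/2$ with $\tilde O(R^2\sqrt{\lambda/\varepsilon})$ E-steps. By (3), the regularizer adds at most $\varepsilon/2$ to the error. The choices $\lambda=\varepsilon^{1/3}$ and $\lambda=\varepsilon^{1/5}$ give the two bounds. ∎

## F Proofs of the Lower Bounds

In both constructions, the columns of $A$ have equal sums. After division by a constant, which only shifts $\ell$, they are conditional distributions.

### F.1 A Gaussian linear system

We write $\sigma_{\min}$ for the least singular value. There are absolute constants $c_1,C_1>0$ such that a $d\times d$ standard Gaussian matrix $G$ satisfies, for all sufficiently small $\tau>0$,
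$$c_1\tau\sqrt d\le\mathbb P(\sigma_{\min}(G)\le\tau)\le C_1\tau\sqrt d \tag{18}$$
(Edelman, 1988; Szarek, 1991).

**Lemma F.1.** *Let $d=2(k+1)$, and let $G\in\mathbb R^{d\times d}$ and $\beta\in\mathbb R^d$ be independent and standard Gaussian. Suppose that an algorithm sees $\beta$, makes $k$ products with $G$ or $G^\top$, and returns $x$ in a fixed bounded set. Then $\mathbb P(\|Gx-\beta\|\le\rho)\le C_2\rho$ for all $\rho>0$, where $C_2$ is an absolute constant.*

*Proof.* Reveal the algorithm's random bits, and count $Gx$ as query $k+1$. By revealing additional information, we maintain the following invariant. After $j$ queries,
$$G=C+P\tilde G V^\top,\qquad\sigma_{\min}(G)\le\sigma_{\min}(\tilde G),$$
where $C,P,V$ are known, and $\tilde G$ is a standard Gaussian square matrix of size $d-j$, independent of everything revealed.

A product with $G$ can be answered from $a=\tilde Gv$ for some known unit vector $v$. Let $V'$ and $P'$ be orthonormal bases of $v^\perp$ and $a^\perp$. Reveal $a$ and $a^\top\tilde GV'$. The remaining block $\tilde G'=P'^\top\tilde GV'$ is standard Gaussian and independent of what has been revealed. Moreover, $\tilde G^\top P'=V'\tilde G'^\top$, so $\sigma_{\min}(\tilde G)\le\sigma_{\min}(\tilde G')$. A product with $G^\top$ is handled by transposition. This maintains the invariant.

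The event $\mathcal S=\{\|Gx-\beta\|\le\rho\}$ is determined by the revealed information. Hence, by (18),
$$\mathbb P\big(\mathcal S\cap\{\sigma_{\min}(G)\le\tau\}\big)\ge c_1\tau\sqrt{d/2}\;\mathbb P(\mathcal S).$$

Let $w$ be a unit left singular vector for $\sigma_{\min}(G)$, and let $L$ bound $\|x\|$. On the same intersection,
$$|w^\top\beta|\le\rho+|w^\top Gx|\le\rho+\tau L.$$
Conditionally on $G$, the variable $w^\top\beta$ is standard Gaussian. The intersection therefore has probability at most $C_1\tau\sqrt d\,(\rho+\tau L)$. Divide by $\tau$ and let $\tau\to0$. ∎

### F.2 Proof of Theorem 6.1

Take $d,G,\beta$ as in Lemma F.1, and let $\gamma=c_0/\sqrt{\log d}$. Index the rows and the columns by $\{1,\dots,d\}\times\{\pm1\}$, and set
$$A_{(i,\sigma),(j,\sigma')}=1+\sigma\big(\sigma'\gamma G_{ij}-\gamma^2\beta_i/d\big).$$
Given $\beta$, a product with $A$ or $A^\top$ needs one product with $G$ or $G^\top$.

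Call the instance *valid* if all entries of $A$ lie in $[\frac12,\frac32]$ and $\|G^{-1}\beta\|_\infty\le1/(2\gamma)$. By rotational invariance, $G^{-1}\beta$ has a uniformly distributed direction. Its norm is distributed as $\|\beta\|/|g|$ for an independent standard Gaussian $g$, since $1/\|G^{-1}e_1\|$ is the distance from the first row of $G$ to the span of the others. Gaussian tail bounds therefore show that the instance is valid with probability at least $0.9$, if $c_0$ is a small absolute constant.

For $\theta\in\Delta_{2d}$, put $x_j(\theta)=(d/\gamma)(\theta_{j,+}-\theta_{j,-})$. On a valid instance,
$$\ell(\theta)=\frac1{2d}\sum_i\log\Big(1-\frac{\gamma^4}{d^2}\big(Gx(\theta)-\beta\big)_i^2\Big)\le-\frac{\gamma^4}{2d^3}\|Gx(\theta)-\beta\|^2 .$$
The maximum value $0$ is attained at $\theta^*_{j,\pm}=(1\pm\gamma(G^{-1}\beta)_j)/(2d)$, which lies in $\Theta$.

Extend the algorithm to invalid instances by having it return $\theta_0$ whenever its behaviour is undefined. Apply Lemma F.1 with $\rho=0.1/C_2$. With probability at least $0.8$, the instance is valid and the error exceeds
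$$\frac{\gamma^4\rho^2}{2d^3}\ge\frac c{k^3\log^2k}.$$
By averaging, some fixed valid instance produces this error with probability at least $1/2$. ∎

### F.3 Proof of Theorem 6.2

**The instance.** Let $N=k+2$ and $b=2(k+1)$. The columns form blocks $s=0,\dots,N-1$ and the rows form blocks $t=1,\dots,N$. Each block is indexed by $\{1,\dots,b\}\times\{\pm1\}$, and block indices are read modulo $N$.

For $1\le s\le N-1$, we will choose $v_s,w_s\in[-1,1]^b$ with $\|v_s\|^2=\|w_s\|^2=b/2$. Set $w_N=0$. Give column $c=(s,j,\sigma')$ the label $\chi_c=\sigma'v_{s,j}$ if $s\ge1$, and $\chi_c=1/4$ if $s=0$. Define
$$A_{(t,i,\sigma),c}=\begin{cases}1+\sigma w_{t,i}\chi_c/2,&c\text{ in block }t,\\1-\sigma w_{t,i}\chi_c/2,&c\text{ in block }t-1,\\0,&\text{otherwise.}\end{cases}$$

For a vector $x$ indexed by the columns, let $S_t(x)$ be its sum over blocks $t-1$ and $t$, and let $\xi_s(x)=\sum_{c\in\text{block }s}\chi_cx_c$. Then
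$$(Ax)_{(t,i,\sigma)}=S_t(x)+\tfrac12\sigma w_{t,i}\big(\xi_t(x)-\xi_{t-1}(x)\big).$$
For a vector $y$ indexed by the rows, let $\pi_t(y)=\sum_{i,\sigma}\sigma w_{t,i}y_{t,i,\sigma}$. For $c$ in block $s$, the entry $(A^\top y)_c$ is the sum of $y$ over row blocks $s$ and $s+1$, plus $\frac12\chi_c(\pi_s(y)-\pi_{s+1}(y))$.

**The adversary.** Treat the output $\hat\theta$ as query $k+1$. On receiving query $l$, choose $v_l$ and $w_l$ so that $\xi_l$ and $\pi_l$ vanish on all of the first $l$ queries of the corresponding type.

Each choice imposes at most $k+1=b/2$ homogeneous linear equations. A vertex of the resulting section of $[-1,1]^b$ has at least $b/2$ coordinates equal to $\pm1$. Scaling such a vertex down gives a vector of the required norm.

On query $l$, the forms $\xi_s$ and $\pi_s$ vanish for all $l\le s\le N-1$. By the formulas above, the answer involves only vectors of index at most $l$, which have already been chosen. All answers are therefore consistent with the final matrix, and $\xi_{N-1}(\hat\theta)=0$.

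**The error.** Every $\theta\in\Theta$ satisfies $\sum_tS_t(\theta)=2$ and $S_t(\theta)\le4/N$. Pair the rows with opposite $\sigma$, and use Jensen's inequality and $\log(1-x)\le-x$. This gives
$$\ell(\theta)\le\log\frac2N-\frac1N\sum_{t=1}^{N-1}\frac{(\xi_t-\xi_{t-1})^2}{16S_t^2}\le\log\frac2N-\frac N{256}\sum_{t=1}^{N-1}(\xi_t-\xi_{t-1})^2 .$$

Let $\theta^*$ equal $1/(2bN)$ on block $0$, and let $\theta^*_{s,j,\pm}=(1\pm v_{s,j}/2)/(2bN)$ for $s\ge1$. This point lies in $\Theta$, and it has $S_t=2/N$ and $\xi_s=1/(4N)$ throughout. Hence $\ell(\theta^*)=\log(2/N)$.

The output satisfies $\xi_0(\hat\theta)\ge1/(8N)$ and $\xi_{N-1}(\hat\theta)=0$. By Cauchy–Schwarz, its sum of squared increments is at least $1/(64N^3)$. Its error is therefore at least $2^{-14}N^{-2}$. ∎
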